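\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{procedure}{Procedure}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\Gr}{\mathbb G}
\newcommand{\V}{\mathcal V}
\newcommand{\Ls}{\mathfrak L}
\newcommand{\D}{\mathcal D}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}

\title{\bf Interconnections of Dissipative Networks\\ with Unknown Supply Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

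\begin{abstract}
Scattering-based interconnection of dissipative networks is studied when the quadratic supply rates of the subsystems are unknown. The supply rates must satisfy the liveness condition, and a lower bound $\mu$ on a scalar liveness margin must be available. A nonlinear controller is constructed which makes the interconnection dissipative with a known, live and realizable supply rate. Its $\mathcal L_2$-gain bound is independent of the number of subsystems. For subsystems with $m$ inputs and $p$ outputs, the best worst-case gain over all controllers is shown to be $\exp\Theta(\mu^{-mp})$ as $\mu\to0$, with leading exponent $\pi/(2\mu)$ if $m=p=1$. The construction attains these rates. Without a known margin, no controller provides a finite gain for all subsystems.
\end{abstract}

\section{Introduction}

Dissipativity~\cite{willems} allows one to analyze a network from the supply rates of its components~\cite{moylan,arcak,repasova}. When the supply rates do not match, scattering transformations can be inserted between the components to reshape them~\cite{spong,usova}. Recently, Polushin~\cite{polushin} showed that two networks whose quadratic supply rates satisfy liveness and realizability conditions can be joined by a linear scattering controller so that the result has a finite $\mathcal L_2$-gain and a supply rate of the same kind. The construction can therefore be repeated. Its controller is computed from the eigenvectors of the supply rate matrices, so these matrices have to be known.

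The present paper obtains this conclusion with one controller for a whole class of supply rates. The controller needs the port dimensions and a lower bound $\mu$ on the \emph{liveness margin}, a function of two eigenvalues of the supply rate matrix. It can also exploit a set $\Ls$ known to contain the negative eigenspace of that matrix. Theorem~\ref{T1} extends \cite[Theorem~1 and Corollaries~2--4]{polushin} in three respects: the supply rates may be unknown, realizability is not assumed, and the gain bound is independent of the number of subsystems. As in~\cite{polushin}, the statement concerns all trajectories of the interconnection. Existence of trajectories is proved separately, for a linear coupling block and state-space subsystems with proper storage functions and no feedthrough.

The smallest worst-case gain $\gamma_*$ that any controller can provide is also determined, in the following sense. As $\mu\to0$,
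\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
Information on the negative eigenspace & Optimal gain\\
\hline
known and realizable & $\gamma_*\asymp\mu^{-1}$\\
one of $n\ge2$ given realizable subspaces & $\gamma_*\asymp\mu^{-(n+1)}$\\
in a uniformly realizable set with packing numbers $\mathsf P(\epsilon)$ & $\log\gamma_*\asymp\int_\mu^1\mathsf P(\epsilon)\,d\epsilon/\epsilon$\\
none, $m$ inputs and $p$ outputs & $\log\gamma_*\asymp\mu^{-mp}$\\
none, $m=p=1$ & $\log\gamma_*=\pi/(2\mu)+O(\log(1/\mu))$\\
\hline
\end{tabular}
\end{center}
Here $\asymp$ means equality up to factors bounded above and below independently of $\mu$. The first row is the setting of~\cite{polushin}, where the certified gain can be of order $\mu^{-2}$. Knowledge of a margin cannot be dispensed with. Without it a finite gain is impossible, although a gain that grows arbitrarily slowly with the signal energy is possible.

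The design uses ideas from adaptive control. Sweeping through gains as a function of accumulated energy goes back to Nussbaum~\cite{nussbaum} and M{\aa}rtensson~\cite{martensson}. Cusumano and Poolla~\cite{cusumano} obtained finite gains by searching through candidate controllers; see~\cite{chen} for a recent analysis with misspecified linear models, and~\cite{li} for finite controller pools and nonlinear plants. Coverings of uncertainty sets are used in~\cite{anderson,buchstaller}, and limits on the adaptive gain for linear plants are studied in~\cite{megretski,vinnicombe}. The contributions here are an explicit storage function that makes such a search usable for interconnecting dissipative behaviors, and the matching bounds above.

Section~\ref{S2} fixes the terminology, and Section~\ref{S3} states the problem. The controller is constructed in Section~\ref{S4}, and the interconnection is analyzed in Section~\ref{S5}. Section~\ref{S6} treats optimality. Examples and conclusions follow in Sections~\ref{S7} and~\ref{S8}, and the Appendix collects the remaining proofs.

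\section{Dissipative Systems}\label{S2}

A system is described, as in~\cite{polushin}, by a set of trajectories $(\eta,y,\V)$ on $[0,\infty)$, with input $\eta(t)\in\R^m$, output $y(t)\in\R^p$ and storage $\V(t)\ge0$. Inputs and outputs are locally square integrable, and $\|f\|_t^2:=\int_0^t|f|^2d\tau$. All results also hold if the signals are required to be continuous.

\begin{definition}
A system is \emph{dissipative} with supply rate $s$ if all its trajectories satisfy
\[
\V(t_1)-\V(t_0)\le\int_{t_0}^{t_1}s(\eta,y)\,d\tau,\qquad 0\le t_0\le t_1 .
\]
\end{definition}

Such an integral inequality is abbreviated as $\dot\V\le s$, with no differentiability implied. Supply rates of subsystems have the form $s=w^TWw$, where $w=(\eta,y)$ and $W=W^T$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_{m+p}$.

\begin{definition}
The matrix $W$ is \emph{live} if it has exactly $p$ negative eigenvalues. In that case $L(W)$ denotes the span of the corresponding eigenvectors, and
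\[
\mu(W):=\left(\frac{|\lambda_{m+1}|}{\lambda_1+|\lambda_{m+1}|}\right)^{1/2}\in(0,1]
\]
is the \emph{liveness margin}.
\end{definition}

The margin is $1/\sqrt2$ for passivity and $(1+g^2)^{-1/2}$ for the supply rate $g^2|\eta|^2-|y|^2$. In the language of non-planar conic systems~\cite{usova}, $L(W)^\perp$ is the central subspace of a cone and $\mu(W)$ is the cosine of its radius.

Let $\Gr=\Gr(m,p)$ be the compact manifold of $p$-dimensional subspaces of $\R^{m+p}$, with the gap metric
\[
d(L,L'):=\|\Pi_L-\Pi_{L'}\|=\max\{\dist(z,L):z\in L',\ |z|=1\}\le1,
\]
where $\Pi_L$ is the orthogonal projector onto $L$. The graphs $\gr K:=\{(Ky,y):y\in\R^p\}$, $K\in\R^{m\times p}$, are dense in $\Gr$. The \emph{realizability} condition of~\cite{polushin} says that $L(W)$ is a graph. To quantify it, put $\sigma(\gr K):=(1+\|K\|^2)^{-1/2}$, and $\sigma(L):=0$ if $L$ is not a graph. A set on which $\sigma(\cdot)$ is bounded away from zero is called \emph{uniformly realizable}. The matrix $[\,I\ \ {-K}\,]$ vanishes on $L=\gr K$ and has norm $1/\sigma(L)$, so
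\begin{equation}\label{graph}
\sigma(L)|\eta-Ky|\le\dist((\eta,y),L)\le|\eta-Ky|,\qquad d(\gr K,\gr K')\le\|K-K'\|.
\end{equation}

\section{Problem Statement and Assumptions}\label{S3}

Consider subsystems $\Sigma_1,\dots,\Sigma_N$, where $\Sigma_i$ has $m_i\ge1$ inputs and $p_i\ge1$ outputs.

\begin{assumption}\label{A1}
Each $\Sigma_i$ is dissipative, with storage $\V_i$ and a quadratic supply rate with matrix $W_i$.
\end{assumption}

\begin{assumption}\label{A2}
Each $W_i$ is live.
\end{assumption}

These are the first two assumptions of~\cite{polushin}. The next one specifies what the designer knows.

\begin{assumption}\label{A3}
Numbers $\mu_i\in(0,1]$ and sets $\Ls_i\subset\Gr(m_i,p_i)$ are given such that $\mu(W_i)\ge\mu_i$ and $L(W_i)\in\Ls_i$.
\end{assumption}

The choice $\Ls_i=\Gr(m_i,p_i)$ is allowed. If $W_i$ is known, one can take $\Ls_i=\{L(W_i)\}$ and $\mu_i=\mu(W_i)$.

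The controller measures $y_1,\dots,y_N$ and produces $\omega_1,\dots,\omega_N$. The interconnection $\Sigma^{\D}$ is defined by
\begin{equation}\label{loop}
\eta_i=\chi_i+\omega_i,\qquad \zeta_i:=(\omega_i,y_i).
\end{equation}
Its input $\chi=(\chi_1,\dots,\chi_N)$ is not measured, and its output is $\zeta=(\zeta_1,\dots,\zeta_N)$.

\medskip\noindent{\bf Problem:} Using only the pairs $(\Ls_i,\mu_i)$, find a controller such that, for all subsystems satisfying Assumptions~\ref{A1}--\ref{A3}:

i) $\Sigma^{\D}$ is dissipative with a known quadratic supply rate which is live and realizable;

ii) the $\mathcal L_2$-gain from $\chi$ to $\zeta$ is finite.

\noindent Determine also how small this gain can be made.

\section{Design of the Interconnection Controller}\label{S4}

\subsection{Scheduled Scattering Transformations}

A \emph{schedule} is a locally Lipschitz map $K\colon(0,\infty)\to\R^{m\times p}$. Given a schedule $K_i$ and a number $\Gamma_i\ge2$, attach to $\Sigma_i$ the transformation
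\begin{equation}\label{scat}
\omega_i=\bu_i+K_i(E_i)y_i,\qquad
\bv_i=\frac1{2\Gamma_i}\left(I+K_i(E_i)^TK_i(E_i)\right)^{1/2}y_i .
\end{equation}
Its scalar state $E_i$ accumulates energy:
\begin{equation}\label{clock}
\dot E_i=|z_i|^2,\qquad E_i(0)>0,\qquad z_i:=(K_i(E_i)y_i,\,y_i).
\end{equation}
The aggregated scattering variables are connected by a block $\D$ with input $\bv$, output $\bu$ and storage $V_d\ge0$, such that
\begin{equation}\label{block}
\dot V_d\le|\bv|^2-|\bu|^2 .
\end{equation}
For instance, $\D$ may be any stable LTI system with $H_\infty$-norm at most one, with arbitrary constant delays in its input and output channels. Note that
\begin{equation}\label{ident}
|z_i|=2\Gamma_i|\bv_i|,\qquad \zeta_i=z_i+(\bu_i,0),\qquad (\eta_i,y_i)=z_i+(\chi_i+\bu_i,0).
\end{equation}

\subsection{Design of the Schedules: Technical Results}

The index $i$ is omitted in this subsection. Define
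\[
s_{L,\mu}(w):=\dist(w,L)^2-\mu^2|w|^2 .
\]

\begin{lemma}\label{L1}
Let $W$ be live, $L=L(W)$, and $0<\nu<\mu\le\mu(W)$. Put
\[
\theta:=\frac{\nu}{\mu(\lambda_1+|\lambda_{m+1}|)},\qquad \kappa:=\frac{2\nu}{\mu-\nu}.
\]
Then $\theta\,(z+f)^TW(z+f)\le s_{L,\nu}(z)+\kappa|f|^2$ for all $z,f\in\R^{m+p}$.
\end{lemma}

The proof is in the Appendix. For a schedule $K$, set
\begin{equation}\label{Phi}
\Phi(e):=\int_0^e\left(\nu^2-d(\gr K(x),L)^2\right)dx,\qquad M(e):=\max_{0\le x\le e}\Phi(x).
\end{equation}
The function $\Phi$ decreases while the gain in use is unsuitable for the subsystem, and it may be negative for most $e$. The next lemma shows that only its running maximum $M$ matters.

\begin{lemma}\label{L2}
Let a subsystem be dissipative with a matrix $W$ as in Lemma~\ref{L1}. Along \eqref{loop}--\eqref{clock}, the function
\[
H:=\max\{\theta\V+\Phi(E),\ M(E)\}
\]
satisfies $\dot H\le\kappa|\chi+\bu|^2$.
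\end{lemma}

\begin{proof}
Since $z\in\gr K(E)$,
\[
s_{L,\nu}(z)\le\left(d(\gr K(E),L)^2-\nu^2\right)|z|^2=-\tfrac{d}{dt}\Phi(E).
\]
Fix $t_0\le t_1$ and let $B:=H(t_0)+\kappa\int_{t_0}^{t_1}|\chi+\bu|^2d\tau$. By Lemma~\ref{L1} and~\eqref{ident}, $\theta\V(t)+\Phi(E(t))\le B$ for all $t\in[t_0,t_1]$. Since $\V\ge0$ and $E$ is continuous and nondecreasing, $\Phi\le B$ on $[E(t_0),E(t_1)]$. Also $M(E(t_0))\le B$. Hence $M(E(t_1))\le B$, and so $H(t_1)\le B$.
\end{proof}

It remains to make $M$ grow linearly for every $L\in\Ls$.

\begin{definition}
A \emph{$\mu$-tour} of $\Ls$ is an $n$-periodic sequence of graphs $L_j=\gr C_j$, $j\in\mathbb Z$, such that each $L\in\Ls$ is within $\mu/8$ of some $L_j$. Its \emph{cost} is
\[
Q:=q_1\cdots q_n,\qquad q_j:=2+8\,d(L_{j-1},L_j)/\mu .
\]
Let $e_0=1$ and $e_j=q_j^2e_{j-1}$ for $j\in\mathbb Z$. The \emph{schedule of the tour} passes affinely from $C_{j-1}$ to $C_j$ on $[e_{j-1},(1+\mu^2/8)e_{j-1}]$, and equals $C_j$ on the rest of $[e_{j-1},e_j]$.
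\end{definition}

Tours exist because $\Gr$ is compact and graphs are dense. Their schedules are bounded and satisfy $K(Q^2e)=K(e)$.

\begin{lemma}\label{L3}
Let $K$ be the schedule of a $\mu$-tour of $\Ls$ with cost $Q$. For every $L\in\Ls$ and $e>0$ there is $e'\in[e/Q^2,e]$ such that
\[
\int_0^{e'}d(\gr K(x),L)^2dx\le\mu^2e'/8 .
\]
\end{lemma}

The proof is in the Appendix.

\subsection{Design of the Schedules: Procedure}

\begin{procedure}\label{P1}
{\bf Given} the pairs $(\Ls_i,\mu_i)$, $i=1,\dots,N$:
\begin{enumerate}
\item Select a $\mu_i$-tour of $\Ls_i$ and compute its cost $Q_i$.
\item In \eqref{scat}--\eqref{clock}, use the schedule of this tour and $\Gamma_i:=4Q_i/\mu_i$.
\item Select any block $\D$ satisfying~\eqref{block}.
\end{enumerate}
\end{procedure}

If $\Ls_i$ is a single subspace, one may take $n=1$. Then $Q_i=2$, and \eqref{scat} is a constant linear transformation.

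\section{Dissipativity Properties of $\Sigma^{\D}$}\label{S5}

\begin{theorem}\label{T1}
Let the controller be designed by Procedure~\ref{P1}. For all subsystems satisfying Assumptions~\ref{A1}--\ref{A3}, the interconnection $\Sigma^{\D}$ is dissipative with supply rate
\begin{equation}\label{supply}
|\chi|^2-\sum_{i=1}^N\gamma_i^{-2}|\zeta_i|^2,\qquad \gamma_i:=3\Gamma_i=\frac{12\,Q_i}{\mu_i}.
\end{equation}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{L2} to $\Sigma_i$ with $\nu_i=\mu_i/2$, so that $\kappa_i=2$. At the point $e'$ of Lemma~\ref{L3} we have $\Phi_i(e')\ge\mu_i^2e'/8\ge\mu_i^2e/(8Q_i^2)$. Therefore
\begin{equation}\label{key}
M_i(e)\ge\kappa_i\,e/\Gamma_i^2\qquad\text{for all }e>0 .
\end{equation}
The rest of the proof uses no property of the design other than~\eqref{key} and $\Gamma_i\ge2$. Define
\begin{equation}\label{storage}
\V:=\sum_{i=1}^N\left(\frac{H_i}{2\kappa_i}-\frac{E_i}{2\Gamma_i^2}\right)+\frac32V_d .
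\end{equation}
This function is nonnegative by~\eqref{key}, because $H_i\ge M_i(E_i)$. Lemma~\ref{L2} together with \eqref{clock}--\eqref{ident} gives
\begin{equation}\label{waves}
\dot\V\le\tfrac12|\chi+\bu|^2-2|\bv|^2+\tfrac32\left(|\bv|^2-|\bu|^2\right)\le|\chi|^2-\tfrac12\left(|\bu|^2+|\bv|^2\right).
\end{equation}
Finally, $|\zeta_i|\le|\bu_i|+2\Gamma_i|\bv_i|$, so
\[
|\zeta_i|^2\le(1+4\Gamma_i^2)\left(|\bu_i|^2+|\bv_i|^2\right)\le\tfrac92\Gamma_i^2\left(|\bu_i|^2+|\bv_i|^2\right).
\]
Substitution into~\eqref{waves} proves the theorem.
\end{proof}

The storage~\eqref{storage} depends on the unknown $W_i$. The controller and the supply rate~\eqref{supply} do not.

\begin{corollary}\label{C1}
Under the conditions of Theorem~\ref{T1}, the matrix of~\eqref{supply} is nonsingular, live and realizable. With $\gamma:=\max_i\gamma_i$,
\[
\int_{t_0}^{t_1}|\zeta|^2d\tau\le\gamma^2\int_{t_0}^{t_1}|\chi|^2d\tau+\gamma^2\V(t_0).
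\]
These properties persist if only nonempty subsets of the components of $\chi$ and $\zeta$ are retained, with the other inputs set to zero.
\end{corollary}

\begin{proof}
The matrix is diagonal, positive on the inputs and negative on the outputs, so its negative eigenspace is $\gr0$. The inequality follows from $\V(t_1)\ge0$. Deleting output terms can only increase~\eqref{supply}, and deleting components preserves the diagonal structure.
\end{proof}

\begin{corollary}\label{C2}
In addition to the conditions of Theorem~\ref{T1}, let $\D$ be a finite-dimensional LTI system, and let $\Sigma_i$ be given by $\dot x_i=f_i(x_i,\eta_i)$, $y_i=g_i(x_i)$, $x_i\in\R^{n_i}$, with $f_i,g_i$ locally Lipschitz. Suppose that $\V_i$ is a function of $x_i$ with bounded sublevel sets, and that its dissipation inequality holds on the interval of existence of each solution. Then, for every continuous $\chi$ and every initial state, $\Sigma^{\D}$ has a unique solution on $[0,\infty)$.
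\end{corollary}

\begin{proof}
In~\eqref{scat}, $\bv_i$ does not depend on $\bu_i$. Hence there is no algebraic loop, and the closed loop is a differential equation, locally Lipschitz in the state. Suppose its maximal solution is defined on a bounded interval. The proof of Theorem~\ref{T1} applies on that interval and shows that $\bu$, $\bv$, $z_i$ and $(\eta_i,y_i)$ are square integrable there. Then $E_i$, $\V_i$, $x_i$ and the state of $\D$ are bounded, while $E_i\ge E_i(0)>0$. This contradicts maximality.
\end{proof}

\begin{remark}
Modules can be nested without increasing the $\gamma_i$. Give the block of each module a spare input $\mathbf a$ and output $\mathbf b$, with supply rate $|\bv|^2+|\mathbf a|^2-|\bu|^2-|\mathbf b|^2$. Join the spare ports of several modules through a further block of this type. Adding the storages shows that the combined block is again of this type. Once the remaining spare inputs are set to zero, \eqref{block} holds, so Theorem~\ref{T1} applies to hierarchies of any depth.
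\end{remark}

When $\Ls_i$ is large, so is $\Gamma_i$, and the coupling through $\D$ is weak. For the supply rates $s_{L,\mu}$, the procedure of~\cite{polushin} admits coupling gains of order $\mu$. This order can be retained with unknown supply rates, if a gain bound depending on $N$ is acceptable.

\begin{corollary}\label{C3}
Under Assumptions~\ref{A1}--\ref{A3}, put $\mu:=\min_i\mu_i$. Let $(K_1,\dots,K_N)$ be the schedule of a $\mu$-tour of $\Ls_1\times\dots\times\Ls_N$ by tuples of graphs, with cost $Q$ in the maximum metric $\bar d$. In~\eqref{scat}, take $\Gamma_i=4/\mu$ and replace all $E_i$ by one state with $\dot E=|z|^2:=\sum_i|z_i|^2$, $E(0)>0$. Then, for every $\D$ satisfying~\eqref{block}, $\Sigma^{\D}$ is dissipative with supply rate $|\chi|^2-(16Q/\mu)^{-2}|\zeta|^2$.
\end{corollary}

\begin{proof}
Define $\Phi$ and $M$ by~\eqref{Phi}, with $\bar d$ in place of $d$ and $3\mu^2/16$ in place of $\nu^2$. Take $\theta_i$ from Lemma~\ref{L1} with $\nu=\mu/2$, and let $\Psi:=\sum_i\theta_i\V_i+4V_d$. Since $2|\chi+\bu|^2\le4|\chi|^2+4|\bu|^2$ and $4|\bv|^2=\mu^2|z|^2/16$, we get $\dot\Psi\le4|\chi|^2-\frac d{dt}\Phi(E)$. As in Lemma~\ref{L2}, $H:=\max\{\Psi+\Phi(E),M(E)\}$ satisfies $\dot H\le4|\chi|^2$.

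The proof of Lemma~\ref{L3} uses only that $d$ is a metric bounded by one. It therefore gives $M(e)\ge\alpha e$ with $\alpha:=\mu^2/(16Q^2)$. Thus $\V:=(H-\alpha E+\alpha V_d)/4$ is nonnegative, and
\[
\dot\V\le|\chi|^2-\tfrac\alpha8\left(|z|^2+|\bu|^2\right)\le|\chi|^2-\tfrac\alpha{16}|\zeta|^2 .\qedhere
\]
\end{proof}

\section{Optimality of the Gain}\label{S6}

\subsection{A Lower Bound for All Controllers}

Consider first a single subsystem. A \emph{controller} is now any set of pairs $(y,\omega)$ in which every continuous $y$ occurs. Linearity, time invariance and causality are not required. The controller \emph{has gain $\gamma$} on $\Sigma$ if all trajectories of the loop~\eqref{loop} satisfy
\[
\|\zeta\|_t^2\le\gamma^2\|\chi\|_t^2+\beta,\qquad t\ge0,
\]
where $\beta$ may depend on $\Sigma$ and on the initial conditions. Let $\gamma_*(\Ls,\mu)$ be the infimum of the $\gamma$ for which one controller has gain $\gamma$ on all systems that satisfy Assumptions~\ref{A1}--\ref{A3} with the data $(\Ls,\mu)$. Theorem~\ref{T1} with $\bu=0$ gives $\gamma_*\le12Q/\mu$ for every $\mu$-tour.

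The lower bounds use the following test systems, which have no feedthrough. Let $r(t):=(\sin t,\dots,\sin pt)$. For $\sigma(L)\ge\sigma\ge2\mu$, define
\[
\Sigma_{L,\mu}:\qquad \dot\tau=1,\qquad \dot x=s_{L,\mu}(\eta,y),\qquad y=\max\{0,\min\{x,1\}\}\,r(\tau),\qquad x(0)\ge0 .
\]
Solutions are unique and global for every input. By~\eqref{graph},
\begin{equation}\label{pump}
s_{L,\mu}(\eta,0)\ge(\sigma^2-\mu^2)|\eta|^2\ge\sigma^2|\eta|^2/4,
\end{equation}
so $x$ remains nonnegative and serves as a storage. The supply rate matrix is live and realizable, with negative eigenspace $L$ and margin $\mu$.

Fix a controller and one of its pairs $(r,\omega)$, and put $\zeta:=(\omega,r)$. Then $\|\zeta\|_t\to\infty$. Call $t$ a \emph{contact time} of $(L,\mu)$ if $\int_0^ts_{L,\mu}(\zeta)\,d\tau\le0$. The contact times form a closed set containing $0$.

\begin{lemma}\label{L4}
Let all subspaces below satisfy $\sigma(\cdot)\ge\sigma>0$, let $0<\mu,\mu'\le\sigma/2$, and put $c_0:=\sigma^2/(6\sqrt p)$.

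i) Suppose the controller has gain $\gamma$ on $\Sigma_{L,\mu}$. Then there is $\beta'$ such that
\begin{equation}\label{gap}
\|\zeta\|_b^2\le(2\mu\gamma/\sigma)^2\|\zeta\|_a^2+\beta'
\end{equation}
whenever $a\le b$, $a$ is a contact time of $(L,\mu)$, and the interval $(a,b)$ contains none. In particular, the contact times are unbounded.

ii) If $t\le t'$ are contact times of $(L,\mu)$ and $(L',\mu')$, respectively, and $t$ exceeds a constant depending only on $p$, then
\begin{equation}\label{jump}
2c_0\,d(L,L')\le\mu+\mu'\,\|\zeta\|_{t'}/\|\zeta\|_t .
\end{equation}

iii) Suppose the controller has gain $\gamma$ on $\Sigma_{L,\mu}$ for all $L$ in a finite nonempty set $A$. Then there are intervals $[a,b]$, with $a$ arbitrarily large, that satisfy~\eqref{gap} with a common $\beta'$ and contain a contact time of $(L,\mu)$ for each $L\in A$. Their two endpoints are contact times for the same element of $A$.
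\end{lemma}

\begin{proof}
i) Put $\chi=0$ on $(a,b)$. Elsewhere let $\chi=\pm(2\mu/\sigma)|\zeta|\,\mathbf e$, where $\mathbf e$ is a fixed unit vector. At each time, choose the sign so that the cross term in $s_{L,\mu}(\zeta+(\chi,0))$ is nonnegative. By~\eqref{pump} and $s_{L,\mu}(\zeta)\ge-\mu^2|\zeta|^2$, we have $s_{L,\mu}(\omega+\chi,r)\ge0$ outside $(a,b)$. For $t\in[a,b]$, the hypothesis on contact times gives $\int_a^ts_{L,\mu}(\zeta)\,d\tau\ge0$. Hence
\[
x(t):=2+\int_0^ts_{L,\mu}(\omega+\chi,r)\,d\tau\ge2\qquad\text{for all }t .
\]
With $\tau(t)=t$, this is a closed-loop trajectory with $y=r$. Its initial conditions do not depend on $a$ and $b$. Since $\|\chi\|_b=(2\mu/\sigma)\|\zeta\|_a$, the gain inequality yields~\eqref{gap}.

If continuous inputs are required, approximate $\chi$ in $\mathcal L_2$ on each interval $[k,k+1]$ by a continuous function vanishing at the endpoints. This can be done so that $x(t)$ and $\|\chi\|_t^2$ change by at most one for all $t$. Then still $y=r$, and only $\beta'$ changes.

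If there were a last contact time $a$, letting $b\to\infty$ would contradict~\eqref{gap}.

ii) Write $L=\gr K$ and $L'=\gr K'$. By~\eqref{graph},
\[
\|\omega-Kr\|_t\le\mu\|\zeta\|_t/\sigma,\qquad \|\omega-K'r\|_t\le\mu'\|\zeta\|_{t'}/\sigma .
\]
Since $\|\zeta\|_t\le\|r\|_t/\sigma+\|\omega-Kr\|_t$, the first inequality implies $\|r\|_t\ge\sigma\|\zeta\|_t/2$. Also $t^{-1}\int_0^trr^Td\tau\to I/2$, so $\int_0^trr^Td\tau\succeq\|r\|_t^2I/(2p)$ for large $t$. Therefore
\[
\frac{\sigma\,d(L,L')}{2\sqrt{2p}}\|\zeta\|_t\le\|(K-K')r\|_t\le\frac{\mu\|\zeta\|_t+\mu'\|\zeta\|_{t'}}{\sigma},
\]
and \eqref{jump} follows from $2\sqrt2<3$.

iii) Given $T$, take for each $L\in A$ its first contact time in $[T,\infty)$. Let $b$ be the largest of these times, attained for $L_0$. Let $a$ be the last contact time of $L_0$ in $[0,T]$. Part i) applies to $L_0$ and $[a,b]$. Since $A$ is finite and all the sets of contact times are unbounded, $a\to\infty$ as $T\to\infty$.
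\end{proof}

The resulting lower bound has the same product form as the gain in Theorem~\ref{T1}.

\begin{theorem}\label{T2}
Let $A\subset\Ls$ consist of $n\ge1$ subspaces with $\sigma(\cdot)\ge\sigma\ge2\mu$. Then
\[
\gamma_*(\Ls,\mu)\ge\frac\sigma{2\mu}\,\min\prod_{j=1}^n\max\left\{1,\ \frac{\sigma^2\,d(L_{j-1},L_j)}{6\sqrt p\,\mu}\right\},
\]
where the minimum is over all orderings $L_1,\dots,L_n$ of $A$, with $L_0:=L_n$.
\end{theorem}

\begin{proof}
Let a controller have gain $\gamma$ on the class. An interval from Lemma~\ref{L4} iii) provides an ordering of $A$ and times $a=t_0\le t_1\le\dots\le t_n=b$ such that $t_j$ is a contact time of $(L_j,\mu)$. Each ratio $\|\zeta\|_{t_j}/\|\zeta\|_{t_{j-1}}$ is at least one. By~\eqref{jump} it is then also at least $c_0d(L_{j-1},L_j)/\mu$. By~\eqref{gap}, the product of the ratios is at most $2\mu\gamma/\sigma+o(1)$ as $a\to\infty$.
\end{proof}

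\begin{remark}
Lower bounds on $\gamma_*(\Ls_i,\mu_i)$ apply also to centralized controllers of the whole network, provided each $\Ls_j$, $j\ne i$, contains a subspace with $\sigma(\cdot)\ge\mu_j$. Indeed, the systems $y_j\equiv0$ are then admissible by~\eqref{graph}. With these systems and $\chi_j=0$, a network controller reduces to a controller for $\Sigma_i$.
\end{remark}

\subsection{The Order of the Optimal Gain}

Call a set \emph{$\epsilon$-separated} if its pairwise distances exceed $\epsilon$. Let $\mathsf P(\epsilon)$ be the largest size of an $\epsilon$-separated subset of $\Ls\ne\emptyset$, and put
\[
J(\mu):=\int_\mu^1\mathsf P(\epsilon)\,\frac{d\epsilon}\epsilon .
\]

\begin{corollary}\label{C4}
i) Every $\Ls$ has a $\mu$-tour with $\log(12Q/\mu)\le5J(\mu/64)$. If $\sigma(\cdot)\ge\sigma>0$ on $\Ls$ and $\mu\le\sigma^2/(50\sqrt p)$, then
\[
J\!\left(50\sqrt p\,\mu/\sigma^2\right)\le\log\gamma_*(\Ls,\mu)\le5J(\mu/64).
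\]
For such sets, $\log\gamma_*\asymp J(\mu)$ as $\mu\to0$, with constants depending only on $m,p,\sigma$.

ii) If $\Ls$ is a fixed set of $n$ graphs, then as $\mu\to0$, $\gamma_*\asymp\mu^{-1}$ for $n=1$ and $\gamma_*\asymp\mu^{-(n+1)}$ for $n\ge2$.

iii) For fixed $m$ and $p$, $\log\gamma_*(\Gr,\mu)\asymp\mu^{-mp}$ as $\mu\to0$.

\noindent In each case Procedure~\ref{P1}, with a suitable tour, attains the stated order.
\end{corollary}

For scalar ports the constant in the exponent can be found as well. It is attained by rotating the graph of the gain at a constant rate with respect to $\log E$.

\begin{theorem}\label{T3}
Let $m=p=1$. There are absolute constants $c,C>0$ such that, for all sufficiently small $\mu$,
\[
c\,\mu^{3/2}\exp\frac{\pi}{2\mu}\le\gamma_*(\Gr,\mu)\le C\mu^{-2}\exp\frac\pi{2\mu}.
\]
Moreover, for any subsystem with scalar ports and margin at least $\mu$, there is a choice of $K_i$ and $\Gamma_i$, depending only on $\mu$, for which Theorem~\ref{T1} holds with $\gamma_i$ equal to the right-hand side.
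\end{theorem}

Both results are proved in the Appendix.

\subsection{Unknown Margins}

\begin{theorem}\label{T4}
i) For any $m,p\ge1$, no controller has a finite gain on every system with a live and realizable quadratic supply rate, even if the gain may depend on the system.

ii) Let $\Gamma\colon[0,\infty)\to[2,\infty)$ be continuous, nondecreasing and unbounded. Replace $\Gamma_i$ in~\eqref{scat} by $\Gamma(E_i)$. There are schedules $K_i$, depending only on $m_i$, $p_i$ and $\Gamma$, such that for all subsystems satisfying Assumptions~\ref{A1} and~\ref{A2} and every $\D$ satisfying~\eqref{block}, the interconnection has a storage $\V\ge0$ with
\[
\dot\V\le|\chi|^2-\sum_{i=1}^N\frac{|\zeta_i|^2}{9\,\Gamma(E_i)^2}.
\]
If also $\int_0^\infty\Gamma(x)^{-2}dx=\infty$, then $\chi\in\mathcal L_2$ implies $\zeta\in\mathcal L_2$.
\end{theorem}

\begin{proof}
i) Suppose such a controller exists. Take distinct graphs $L,L'$, let $\sigma:=\min\{\sigma(L),\sigma(L')\}$, and fix $0<\mu\le\min\{\sigma/2,c_0d(L,L')\}$. Let $\gamma$ be a gain on $\Sigma_{L,\mu}$. For any $\mu'\in(0,\mu]$, Lemma~\ref{L4} i) provides contact times $t'\to\infty$ of $(L',\mu')$. Let $t$ be the last contact time of $(L,\mu)$ in $[0,t']$. Then $t\to\infty$, and \eqref{gap}, \eqref{jump} give $c_0d(L,L')\le2\mu'\mu\gamma/\sigma$. This is false for small $\mu'$.

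ii) Omit the index $i$. For $k\ge1$, let $K^{[k]}$ be the schedule of a $2^{-k}$-tour of $\Gr$ with cost $Q_{[k]}$, and put $B_k:=32\cdot4^kQ_{[k]}^2$. Since $\Gamma\to\infty$, one can choose numbers $T_k\ge1$ with
\[
T_{k+1}\ge B_kT_k+\sup\|K^{[k]}\|^2,\qquad
\int_0^e\Gamma(x)^{-2}dx\le\frac e{B_kB_{k+1}}\quad\text{for }e\ge T_k .
\]
Let $K=0$ on $(0,T_1]$ and $K=K^{[k]}$ on $[T_k+1,T_{k+1}]$, and interpolate affinely in between. For $E$ to cross $[T_k+1,T_{k+1}]$, at least one unit of $\int|y|^2d\tau$ is needed. Thus $E$ remains finite for every locally square integrable $y$.

Take $L=L(W)$, $\mu=\mu(W)$ and $\nu=\mu/2$, so that $\kappa=2$. Let $2^{-k}\le\mu$ and $e\in[B_kT_k,T_{k+1}]$. Within $(0,e]$, the schedules $K$ and $K^{[k]}$ can differ only on $(0,2T_k]$. At the point $e'$ given by Lemma~\ref{L3} for $K^{[k]}$ we therefore have
\[
\Phi(e')\ge4^{-k}e'/8-2T_k\ge4^{-k}e'/16\ge2e/B_k .
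\]
Since $M$ is nondecreasing, $M(e)\ge2e/(B_kB_{k+1})$ on $[B_kT_k,B_{k+1}T_{k+1}]$. These intervals cover a half-line. Hence, for some $\beta$ depending on $W$,
\[
M(e)+\beta\ge2\int_0^e\Gamma(x)^{-2}dx\qquad\text{for all }e>0 .
\]
Replace the $i$-th summand of~\eqref{storage} by $\frac14(H_i+\beta_i)-\frac12\int_0^{E_i}\Gamma(x)^{-2}dx\ge0$. Then \eqref{waves} and the final step in the proof of Theorem~\ref{T1} are unchanged.

If $\chi\in\mathcal L_2$, then $\bu,\bv\in\mathcal L_2$ by~\eqref{waves}. Also $4\|\bv_i\|_t^2=\int_{E_i(0)}^{E_i(t)}\Gamma(x)^{-2}dx$. When the integral of $\Gamma^{-2}$ diverges, $E_i$ must be bounded, so $z_i$ and $\zeta_i$ are in $\mathcal L_2$.
\end{proof}

\section{Examples}\label{S7}

Suppose each subsystem is passive up to an unknown sign, so that its supply rate is $\eta_i^Ty_i$ or $-\eta_i^Ty_i$. Then $\mu_i=1/\sqrt2$ and $\Ls_i=\{\gr(-I),\gr I\}$. The two subspaces are at distance one, and alternating between them costs $Q_i=(2+8\sqrt2)^2$. Theorem~\ref{T1} gives the gain bound $12\sqrt2\,Q_i<3010$ for every $N$ and all $2^N$ sign patterns. No proper rational controller, such as that of~\cite{polushin}, covers this class. Indeed, the class contains both integrators $\dot y=\pm\eta$. With a controller $P_1(s)/P_2(s)$, their characteristic polynomials are $sP_2(s)\mp P_1(s)$. These have equal leading coefficients and opposite constant terms, so they cannot both be Hurwitz.

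Next, let $N=2$ and let $W_i=\operatorname{diag}((1-\mu^2)I,-\mu^2I)$ be known, with $\mu<1$. The parameters $\theta,\delta$ of \cite[Procedure~1]{polushin} must then satisfy $\theta/\delta>\mu^{-2}$. The matrix that bounds the squared gain in \cite[Corollary~3]{polushin} is at least $4(\theta/\delta)^2(1-\mu^2)^2I$. The gain certified there consequently exceeds $2(1-\mu^2)/\mu^2$. Theorem~\ref{T1} gives $24/\mu$, and by Theorem~\ref{T2} no controller achieves less than $1/(2\mu)$ when $\mu\le1/2$. The constants in Procedure~\ref{P1} have not been optimized, and for moderate $\mu$ the bound of~\cite{polushin} can be the smaller one.

\section{Conclusions}\label{S8}

A lower bound on the liveness margin is enough information to interconnect any number of subsystems with live quadratic supply rates. The interconnection has a known supply rate that is suitable for further interconnections. The cost of not knowing the negative eigenspaces has been determined for small margins, and the exponential growth of the gain cannot be avoided by any controller. The design addresses the worst case: under persistent excitation it keeps revisiting unsuitable gains, which can cause large transients. Two questions remain open here. One is existence of solutions for subsystems with feedthrough. The other is the optimal dependence on $N$ under the stronger coupling of Corollary~\ref{C3}.

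\section*{Appendix: Proofs}

\subsection*{A. Proof of Lemma~\ref{L1}}

From $W\preceq\lambda_1(I-\Pi_L)-|\lambda_{m+1}|\Pi_L$ we get $\theta\,w^TWw\le h^{-1}s_{L,\mu}(w)$, where $h:=\mu/\nu>1$. The triangle inequality and Young's inequality give
\[
\dist(z+f,L)^2\le h\dist(z,L)^2+\frac h{h-1}|f|^2,\qquad
|z|^2\le h|z+f|^2+\frac h{h-1}|f|^2 .
\]
Multiply the first inequality by $1/h$, the second by $\nu^2$, and add. Since $\nu^2h=\mu^2/h=\mu\nu\le1$,
\[
h^{-1}s_{L,\mu}(z+f)\le s_{L,\nu}(z)+\frac{1+\mu\nu}{h-1}|f|^2\le s_{L,\nu}(z)+\kappa|f|^2 .
\]
This proves the lemma. \qed

\subsection*{B. Proof of Lemma~\ref{L3}}

Let $\Lambda(x):=L_j$ for $x\in(e_{j-1},e_j]$, put $d_j:=d(L_{j-1},L_j)$, and define
\[
\rho_j:=\left(\frac1{e_j}\int_0^{e_j}d(\Lambda(x),L_j)^2dx\right)^{1/2},\qquad \rho:=\sup_j\rho_j\le1 .
\]
The integrand vanishes on $(e_{j-1},e_j]$. By Minkowski's inequality,
\[
\rho_j\le\frac{\rho_{j-1}+d_j}{q_j}\le\frac{\rho+d_j}{2+8d_j/\mu}\le\max\{\rho/2,\ \mu/8\}.
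\]
Hence $\rho\le\mu/8$. If $d(L,L_j)\le\mu/8$, a second use of Minkowski's inequality gives $\int_0^{e_j}d(\Lambda(x),L)^2dx\le\mu^2e_j/16$.

Since $q_k\ge2$, the part of $(0,e_j]$ on which $\gr K\ne\Lambda$ has measure at most $(\mu^2/8)\sum_{k<j}e_k\le\mu^2e_j/24$. As $d\le1$ and $1/16+1/24<1/8$, the required inequality holds at $e'=e_j$. By periodicity it holds at every point $Q^{2k}e_j$, $k\in\mathbb Z$, and one of these lies in $[e/Q^2,e]$. \qed

\subsection*{C. Proof of Corollary~\ref{C4}}

\emph{Upper bound in} i). We use nested nets, as in the standard chaining argument. Let $k$ be the least integer with $2^{-k}\le\mu/16$. Choose $A_0\subset\dots\subset A_k\subset\Ls$, where $A_l$ is $2^{-l}$-separated and maximal with respect to inclusion. Then $|A_0|=1$, and every point of $\Ls$ is within $2^{-l}$ of $A_l$.

Join each point of $A_l\setminus A_{l-1}$ to a point of $A_{l-1}$ at distance at most $2^{1-l}$. Take a closed walk that traverses each edge of this tree twice, and replace every vertex by a graph within $\mu/16$ of it. The result is a $\mu$-tour. Each traversal of an edge of level $l$ contributes a factor
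\[
q\le2+8(2^{1-l}+\mu/8)/\mu\le3+2^{k-l}\le4^{k-l+1}.
\]
Put $S:=\sum_{l=1}^k\mathsf P(2^{-l})\ge k$. Then
\[
\log_2Q\le4\sum_{l=1}^k(|A_l|-|A_{l-1}|)(k-l+1)=4\sum_{l=1}^k(|A_l|-1)\le4S .
\]
If the tree has one vertex, use the constant tour, for which $\log_2Q=1\le4S$. Also $\log_2(12/\mu)\le k\le S$. Since $\mathsf P$ is nonincreasing, $S\log2\le J(2^{-k-1})\le J(\mu/64)$. This proves the upper bound.

\emph{Lower bound in} i). Put $\epsilon_0:=50\sqrt p\,\mu/(3\sigma^2)\le1/3$, and let $A$ be a maximal $\epsilon_0$-separated subset of $\Ls$. For $\epsilon\ge\epsilon_0$, the set $A$ contains an $\epsilon$-separated subset of size $\mathsf P(3\epsilon)$, obtained by moving each point of a largest $3\epsilon$-separated set by at most $\epsilon_0$. Let $d_j$ be the successive distances in any cyclic ordering of $A$. Since $\min\{d,\epsilon\}$ is a metric,
\[
\mathsf P(3\epsilon)-1\le\sum_j\min\{d_j/\epsilon,1\}.
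\]
Integrate against $d\epsilon/\epsilon$ over $[\epsilon_0,\infty)$. The left side gives $J(3\epsilon_0)+\log(3\epsilon_0)$. On the right, each nonzero $d_j$ exceeds $\epsilon_0$ and gives $1+\log(d_j/\epsilon_0)\le\log(c_0d_j/\mu)$, because $\log(c_0\epsilon_0/\mu)=\log(50/18)>1$. Theorem~\ref{T2} now yields
\[
\log\gamma_*\ge J(3\epsilon_0)+\log\frac{3\epsilon_0\sigma}{2\mu}\ge J(3\epsilon_0).
\]

The map $L\mapsto\Pi_L$ is an isometry into a normed space of dimension $(m+p)^2$. Comparison of volumes gives $\mathsf P(\epsilon/2)\le D\,\mathsf P(\epsilon)$ with $D=5^{(m+p)^2}$. Hence $J(\epsilon/2)\le(1+D)J(\epsilon)$ for $\epsilon\le1/2$, so both bounds are of order $J(\mu)$.

ii) Use Theorem~\ref{T1} with a tour that lists each element of $\Ls$ once per period, and Theorem~\ref{T2} with $A=\Ls$.

iii) The projectors form a compact smooth manifold of dimension $mp$. Thus $\mathsf P(\epsilon)\asymp\epsilon^{-mp}$, both for $\Gr$ and for its subset $\{\gr K:\|K\|\le1\}$, which has nonempty interior. Apply the upper bound in i) to $\Gr$ and the lower bound to this subset. \qed

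\subsection*{D. Proof of Theorem~\ref{T3}}

Let $L_\phi$ be the line spanned by $(\sin\phi,\cos\phi)$. Then $d(L_\phi,L_\psi)=|\sin(\phi-\psi)|$ and $\sigma(L_\phi)=|\cos\phi|$.

\emph{Upper bound.} For $\mu\le1/4$, take $\nu:=\mu-\mu^2$ and $\alpha:=\mu-2\mu^2$. Then
\[
\kappa\le2/\mu,\qquad \nu^2-\alpha^2\ge\mu^3,\qquad 1/\alpha\le1/\mu+4 .
\]
Let $K(x):=\tan(\alpha\log x)$, except that around each pole $x_k$ it is replaced by its affine interpolant on $[x_k/(1+\epsilon),(1+\epsilon)x_k]$, with $\epsilon:=\mu^3/12$. The poles form a geometric sequence with ratio greater than two. The modified intervals therefore meet any $(0,e]$ in a set of measure at most $6\epsilon e=\mu^3e/2$.

Fix $L=L_\psi$. If $\alpha\log e\equiv\psi+\alpha\pmod\pi$, the substitution $x=e\exp(-\tau)$ gives
\[
\int_0^e\sin^2(\alpha\log x-\psi)\,dx\le\alpha^2e\int_0^\infty(1-\tau)^2\exp(-\tau)\,d\tau=\alpha^2e .
\]
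Hence $\Phi(e)\ge\mu^3e/2$ at these points, which form a two-sided geometric sequence with ratio $\exp(\pi/\alpha)$. So $M(e)\ge\frac12\mu^3\exp(-\pi/\alpha)\,e$ for all $e>0$. This implies~\eqref{key} with $\Gamma=2\mu^{-2}\exp(\pi/(2\alpha))$. The proof of Theorem~\ref{T1} then gives the gain $3\Gamma\le6\exp(2\pi)\,\mu^{-2}\exp(\pi/(2\mu))$.

\emph{Lower bound.} Let a controller have gain $\gamma$ on the class. Put $\phi_0:=\arccos(2\mu)$. Apply Lemma~\ref{L4} iii), with $\sigma=2\mu$, to the lines whose angles form a finite $\mu^3$-net of $[-\phi_0,\phi_0]$. This gives intervals $[a,b]$ with $a\to\infty$ and $\|\zeta\|_b^2\le\gamma^2\|\zeta\|_a^2+\beta'$. On such an interval define
\[
Z(t):=\mu^3\|\zeta\|_a^2\,I+\int_0^t\zeta\zeta^Td\tau,\qquad \varrho:=\sqrt{\det Z},\qquad X:=Z/\varrho .
\]
Let $\mathbf n_\phi:=(\cos\phi,-\sin\phi)$, so that $\dist(w,L_\phi)=|\mathbf n_\phi^Tw|$. Each line of the net has a contact time in $[a,b]$, and $\|\mathbf n_\phi\mathbf n_\phi^T-\mathbf n_\psi\mathbf n_\psi^T\|\le|\phi-\psi|$. Thus, for every $|\phi|\le\phi_0$, there is $t\in[a,b]$ with
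\begin{equation}\label{touch}
\mathbf n_\phi^TX(t)\mathbf n_\phi\le(\mu^2+2\mu^3)\tr X(t).
\end{equation}
Write
\[
X=\begin{bmatrix}x_0-x_1&x_2\\x_2&x_0+x_1\end{bmatrix},\qquad \det X=x_0^2-x_1^2-x_2^2=1,\qquad x_0>0.
\]
With the length element $\sqrt{-\det dX}$, these matrices form the hyperboloid model of the hyperbolic plane of curvature $-1$. Close the curve $X(t)$, $t\in[a,b]$, by joining both endpoints to $I$ along geodesics. We estimate the length $\ell$ of this closed curve from both sides.

The matrix $\dot Z=\zeta\zeta^T$ is singular and $\det X$ is constant, so $0=\det\dot Z=\dot\varrho^2+\varrho^2\det\dot X$ almost everywhere. As $\varrho$ is nondecreasing, the speed of $X$ is $\dot\varrho/\varrho$. The distance from $I$ to $X$ is $\operatorname{arcosh}x_0\le\log\tr X$. Moreover, $\tr Z(t)\le2\|\zeta\|_t^2$ on $[a,b]$, and $\det Z(a)\ge\mu^3\|\zeta\|_a^4$. Hence
\begin{equation}\label{length}
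\ell\le\log\frac{\varrho(b)}{\varrho(a)}+\log\tr X(a)+\log\tr X(b)
=\log\frac{\tr Z(a)\,\tr Z(b)}{\det Z(a)}
\le\log\frac{4\|\zeta\|_b^2}{\mu^3\|\zeta\|_a^2}.
\end{equation}

For the opposite estimate, use the Klein coordinates $\mathbf k:=(x_1,x_2)/x_0$, in which geodesics are chords of the unit disk. Inequality~\eqref{touch} reads
\[
\mathbf k(t)\cdot(\cos2\phi,\sin2\phi)\ge R:=1-2\mu^2-4\mu^3 .
\]
The directions $(\cos2\phi,\sin2\phi)$, $|\phi|\le\phi_0$, cover the unit circle except for an arc of length $O(\mu)$. If both $\xi$ and $-\xi$ are covered and $|h|<R$, the closed curve has points on both sides of the chord $\mathbf k\cdot\xi=h$. It therefore meets this chord at least twice.

The hyperbolic Crofton formula~\cite{santalo} states that there is an isometry-invariant measure on geodesics for which the integral of the number of intersections with a rectifiable curve, counted with multiplicity, equals twice the length of the curve. In particular, the geodesics meeting the disk $|\mathbf k|<R$ have total measure equal to its hyperbolic circumference $2\pi R/\sqrt{1-R^2}$. By rotation invariance, the chords just described account for a fraction $1-O(\mu)$ of this measure. Consequently
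\[
\ell\ge(1-O(\mu))\frac{2\pi R}{\sqrt{1-R^2}}=\frac\pi\mu-O(1),
\]
with absolute constants. Combining this with~\eqref{length} and letting $a\to\infty$ gives $\gamma^2\ge c^2\mu^3\exp(\pi/\mu)$. \qed

\end{document}
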